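# Identifying Persuasion and Backlash from Unlinked Data in a One-Factor Model of Competing Outlets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persuasion rate depends on the joint distribution of potential actions, yet researchers often observe only vote shares and audience shares, from separate sources. We show that such data point-identify persuasion and backlash rates in a nonparametric model of competing outlets, without monotone treatment response. The model requires at least two outlets, each with a rich continuous instrument, and additive taste shocks that are independent of an agent's predisposition and potential actions. A single latent predisposition determines the untreated action and shifts tastes smoothly and nonlinearly. The distributions of the predisposition and the shocks, the taste functions, and the piecewise smooth responses to each outlet are all unknown, and all are identified. Identification can fail with one outlet, with linear tastes, or with two latent traits. With linked records, it holds for any number of traits if the outlets are numerous enough to satisfy a rank condition.

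## 1. Introduction

Election returns record how a town voted, and ratings agencies record what it watched. Neither records whose mind was changed. Since DellaVigna and Kaplan (2007), economists have nevertheless combined these two sources to report a persuasion rate: the share of people who take an action after hearing a message, among those who would not have taken it otherwise.

Jun and Lee (2023, JL hereafter) gave this rate a causal definition and exposed two obstacles to learning it. First, it involves two potential actions of the same person. The usual formula in terms of marginal probabilities is correct if and only if the message never backfires. Second, actions and exposure are seldom observed together. With separate samples, JL obtain only bounds, even for compliers and even when backlash is ruled out. They leave open how to treat multiple outlets, and how to recover the primitives of an economic model of persuasion in that setting.

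This paper shows that one such model overcomes both obstacles. Each agent has a latent predisposition, which determines what she does without a message. It also affects which outlet she likes and how she responds to each. Her choice of outlet depends further on independent additive taste shocks and on one continuous cost shifter per outlet. The shifters must have full support, unless the shocks contain a normal or logit component, in which case any open set suffices. No function or distribution in the model is parametrically specified.

Our findings are as follows. Suppose that there are at least two outlets, that the predisposition orders the relative taste for two of them, and that smoothness and nonlinearity conditions hold. Then vote shares and audience shares identify the distribution of predispositions, the taste functions, the joint distribution of the shocks, and the response to every outlet at every predisposition (Theorem 1). Hence they identify persuasion and backlash rates for the population, for each outlet's audience, and for each group of compliers. With several ordered actions, they also separate conversion from mobilization (Corollary 1).

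Neither nonlinearity nor the restriction to one trait can simply be dropped. With one outlet, or with tastes linear in the predisposition, the same data can be consistent with a persuasion rate of one half and with a rate arbitrarily close to zero (Theorem 2). With two or more traits, identification fails under mild conditions for any number of outlets, even if the whole selection equation is known (Theorem 3). Linking actions to exposure repairs this second failure under a rank condition that requires many outlets (Theorem 4).

Work following JL has studied other research designs and other features of the persuaded, largely under monotone response (Jun and Lee, 2024, 2026; Yu, 2025). Koch and Imai (2026) identify joint distributions under general restrictions on which response types exist, and Ji, Lei, and Spector (2024) use covariates to tighten bounds. Lee and Salanié (2018) identify marginal effects of multivalued treatments from continuous instruments and linked records. Working without the link is a form of ecological inference, which ordinarily yields bounds (Cross and Manski, 2002). To our knowledge, no earlier nonparametric result point-identifies the persuasion rate while allowing both backlash and unlinked data. Our assumptions are not nested with JL's: we ask more of the instruments and of the selection equation.

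We borrow several ideas. Recovering joint counterfactual distributions from a latent factor goes back to Carneiro, Hansen, and Heckman (2003) and Aakvik, Heckman, and Vytlacil (2005), who use linear factor models and individual records. Schennach and Hu (2013) and Gassiat, Le Corff, and Lehéricy (2022) recover a curve from observations with unknown noise, provided that the noise has independent components. Our shocks may be arbitrarily dependent across outlets, so those results do not apply. We eliminate the shocks by the cross-relation of multichannel blind deconvolution (Xu, Liu, Tong, and Kailath, 1995). The main new step is a uniqueness argument for the resulting equation, which exploits a discontinuity in the treatment effect at the indifferent agent.

Section 2 defines the parameters, and Section 3 gives the main result. Section 4 treats linear tastes and multiple traits. Section 5 discusses interpretation and limitations, and Section 6 concludes. All proofs are in the Appendix.

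## 2. Background

There are $K$ outlets. Let $T\in\{0,1,\dots,K\}$ be the outlet that an agent follows, with $0$ meaning none. Let $Y(t)\in\{0,1\}$ be her potential action, so that $Y=Y(T)$. The instrument $Z\in\mathbb R^K$ lists the costs of access in utility units. Costs may derive from signal strength (Enikolopov, Petrova, and Zhuravskaya, 2011) or from channel position (Martin and Yurukoglu, 2017). All statements may be read as conditional on covariates.

Let $U\in\mathbb R^K$ be the agent's tastes for the outlets. For a Borel set $A\subset\mathbb R^K$, define the persuasion and backlash rates of outlet $t$ by

$$
\begin{aligned}
\theta_t(A)&:=\mathbb P\{Y(t)=1\mid Y(0)=0,\ U\in A\},\\
\beta_t(A)&:=\mathbb P\{Y(t)=0\mid Y(0)=1,\ U\in A\},
\end{aligned}
$$

whenever the conditioning events have positive probability. The population rate of JL is $\theta_t:=\theta_t(\mathbb R^K)$. Taking $A$ to be the tastes that lead to outlet $t$ at given costs yields the rate in its audience, which is what DellaVigna and Kaplan sought. Taking $A$ to be the tastes that lead to a switch when costs change yields a local rate.

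We consider two data scenarios. With *unlinked data*, we know $\mathbb P(Y=y\mid Z=z)$ and $\mathbb P(T=t\mid Z=z)$. With *linked data*, we know $\mathbb P(Y=y,T=t\mid Z=z)$. An object is *identified* under a list of assumptions if it is the same in any two structures that satisfy them and generate the same data.

Strong instruments alone do not solve the problem. They can reveal $\mathbb P\{Y(t)=1\}-\mathbb P\{Y(0)=1\}$, but this is the share persuaded minus the share repelled.

## 3. Identification of the Persuasion Rate

### 3.1. The Key Assumptions

Our first assumption says that exposure is endogenous only through a latent trait $S$.

**Assumption A (Selection on a Latent Trait).** *With $U_0=Z_0=0$,*

$$
T=\arg\max_{0\le t\le K}(U_t-Z_t),\qquad U=a(S)+\varepsilon .
$$

*The three random elements $Z$, $\varepsilon$, and $(S,Y(0),\dots,Y(K))$ are mutually independent. The vector $\varepsilon$ has a density $g$, and each coordinate of $a$ is bounded above. The action $Y(0)$ is a function of $S$, and $0<\mathbb P\{Y(0)=1\}<1$.*

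The shocks need no moments, and their characteristic function may have zeros.

**Assumption B (Rich Instruments).** *Either (i) the support of $Z$ is $\mathbb R^K$, or (ii) it has a nonempty interior, and $\varepsilon$ is the sum of two independent vectors, one of which is nondegenerate normal or a multinomial logit error of some scale.*

For $t\geq1$, let $\pi_t(s):=\mathbb P\{Y(t)=1\mid S=s\}$ and $r_t(s):=\mathbb E\{Y(t)-Y(0)\mid S=s\}$. Write $\pi$ and $r$ for the corresponding $K$-vectors and $\iota$ for a vector of ones. A function is *smooth* on a closed interval if it has continuous derivatives of all orders there. It is *piecewise smooth* if finitely many points cut its domain into intervals on whose closures it has smooth extensions.

**Assumption C (A Scalar Predisposition).** *The trait $S$ is a scalar, and $Y(0)=1\{S\ge0\}$. Further:*

1. *The support of $S$ is a closed interval $I$, possibly unbounded, with $0$ in its interior. The density $h$ of $S$ is smooth on $I$ and positive in its interior.*
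2. *The function $a$ is smooth on $I$, with $a(0)=0$ and $a_1(s)-a_2(s)=s$. If $K=1$, read $a_2$ as zero.*
3. *Each $\pi_t$ is piecewise smooth on $I$ and continuous at $0$.*

The substance of part 2 is selective exposure: a more conservative voter has, apart from shocks, a stronger taste for outlet 1 relative to outlet 2. Measuring $S$ by this taste gap fixes its scale, and $a(0)=0$ fixes the location of $\varepsilon$.

Part 3 says that agents just on either side of indifference behave alike once they hear a message. It allows backlash, and it allows jumps elsewhere. Since these agents behave differently without a message,

$$
r(0+)-r(0-)=-\iota. \tag{1}
$$

**Assumption D (Nonlinear Tastes).** *For any distinct $s,s'\in I$, there is an $n\ge1$ such that $a^{(n)}(s)\ne a^{(n)}(s')$.*

Assumption D excludes taste curves that have a straight segment or repeat themselves. It holds if some $a_t$ is strictly concave, strictly convex, or a polynomial of degree at least two. In particular, it holds when agents dislike the squared distance between their position and an outlet's slant, as in Gentzkow and Shapiro (2010). Given Assumption C, it requires $K\ge2$.

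### 3.2. What the Data Reveal

**Lemma 1.** *Suppose that Assumptions A and B hold.*

*(i) Unlinked data identify $\mathbb P\{Y(0)=1\}$, the distribution of $U$, and $\mathbb E\{r(S)\cdot\nabla\phi(U)\}$ for every $\phi\in C_c^\infty(\mathbb R^K)$.*

*(ii) Linked data identify the distribution of $(U,Y(t))$ for each $t$.*

Part (ii) is standard; see Lee and Salanié (2018). Part (i) shows what is at stake when the link is lost. The $K$ treatment effects form a vector field on the space of tastes, and vote shares reveal its divergence. That is one function where $K$ are wanted, and it is blurred by shocks with an unknown distribution.

### 3.3. Identification with Unlinked Data

**Theorem 1.** *Under Assumptions A to D, unlinked data identify $I$, $h$, $a$, $g$, and $\pi_1,\dots,\pi_K$, up to null sets. In particular, they identify*

$$
\theta_t(A)=\frac{\int_{s<0}\pi_t(s)\,\omega_A(s)h(s)\,ds}{\int_{s<0}\omega_A(s)h(s)\,ds},
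\qquad
\beta_t(A)=\frac{\int_{s>0}\{1-\pi_t(s)\}\,\omega_A(s)h(s)\,ds}{\int_{s>0}\omega_A(s)h(s)\,ds},
$$

*where $\omega_A(s):=\mathbb P\{a(s)+\varepsilon\in A\}$. They also identify the joint distribution of $(Y,T)$ given $Z$.*

Thus, in this model, linking individual records adds no identifying information.

To see the idea, suppose that a second structure, marked by tildes, generates the same data. Both shock distributions can be eliminated, which leaves

$$
\iint \nabla\phi\{a(s)+\tilde a(u)\}\cdot\{r(s)-\tilde r(u)\}\,h(s)\tilde h(u)\,ds\,du=0 \tag{2}
$$

for all $\phi\in C_c^\infty(\mathbb R^K)$. This equation says that a certain flow on the sum of the two taste curves has no sources.

By (1), the integrand jumps at $u=0$. The jump creates a source along the curve $s\mapsto a(s)$. We show that only a jump in the other variable can offset it, and such a jump lies along a translate of $\tilde a$. The two curves must therefore have the same shape. Comparing the sizes of the jumps then shows that they carry the same density.

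Once selection is identified, the effects on other actions follow. Suppose that actions take values in $\{0,\dots,\bar y\}$, such as voting left, abstaining, and voting right.

**Corollary 1.** *Let $Y(0)$ be a nondecreasing function of $S$. Suppose that Assumptions A to D hold for the indicators $1\{Y(t)=\bar y\}$, and that the independence in Assumption A holds for the actions themselves. Then unlinked data identify the distribution of $(U,Y(0),Y(t))$ for each $t$.*

Aggregate returns therefore reveal how many people an outlet converts, how many it brings to the polls, and how many it keeps at home.

## 4. Linear Tastes and Multiple Traits

### 4.1. Linear Tastes

If both taste curves lie on one line, their sum also lies on that line, and the jumps in (2) are averaged away. The next result shows that the conclusion can then fail badly.

**Theorem 2.** *For every $K\ge1$ and $\delta>0$, there are two structures that satisfy Assumptions A to C, have linear taste functions, and generate the same unlinked data, such that $\theta_t=1/2$ for every outlet in the first and $\theta_t<\delta$ for every outlet in the second.*

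The second structure attributes to predisposition what the first attributes to taste shocks. Tastes are automatically linear under Assumption C when $K=1$, so Theorem 1 depends on the presence of a competitor.

### 4.2. Multiple Traits

We now replace Assumptions C and D with the following.

**Assumption E (Multiple Traits).** *For a given $p\geq 1$, $S$ has a density $h$ on an open set $\Omega\subset\mathbb R^p$. The map $a:\Omega\to\mathbb R^K$ is injective and continuously differentiable, and its Jacobian $Da$ has rank $p$ everywhere.*

**Theorem 3.** *Suppose that Assumptions A, B, and E hold with $p\ge2$ and $Y(0)=1\{S_1\ge0\}$. Let $s^*\in\Omega$ satisfy $s_1^*=0$ and $\partial a_t(s^*)/\partial s_2\ne0$. Suppose that, near $s^*$, $h$ is continuous and positive, and $\pi$ is continuous with values in $(0,1)^K$. Then unlinked data do not identify $\theta_t$, even if $h$, $a$, and $g$ are known.*

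On a surface, a flow can circulate without having any sources. A circulation that crosses the boundary of indifference changes persuasion and backlash by offsetting amounts and leaves every vote share intact. Linked data can detect it.

**Theorem 4.** *Maintain Assumptions A, B, and E, and let $n=\max(4,p+1)$. Suppose that the true taste function satisfies*

$$
\operatorname{rank}\,[\,Da(s^1)\ \cdots\ Da(s^n)\,]=np\quad\text{for all distinct } s^1,\dots,s^n\in\Omega. \tag{3}
$$

*Then linked data identify the distribution of $(U,Y(0),Y(t))$ for each $t$, and hence every $\theta_t(A)$ and $\beta_t(A)$.*

Here $h$ and $\pi$ need only be measurable, and competing structures need not satisfy (3).

Condition (3) requires $K\ge np$. It is generic when $K\ge2np$, in the sense that it holds for almost every perturbation of a smooth $a$ on a bounded $\Omega$ by polynomials of degree at most $2n-1$. Indeed, such polynomials can match arbitrary Jacobians at $n$ distinct points, and the rank-deficient matrices have codimension $K-np+1>np$, so parametric transversality applies.

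## 5. Discussion

Assumption C has a foundation in the decision problem of JL's Appendix A. There, an agent acts if the log odds of the favorable state, plus the log ratio of her stakes, is nonnegative. Call this sum $B$ when no message is received. If she updates by Bayes' rule, then

$$
Y(t)=1\{B+\Lambda_t\ge0\},
$$

where $\Lambda_t$ is the log likelihood ratio of what she hears from outlet $t$.

Suppose that $\Lambda_t$ is independent of $B$ and has a piecewise smooth distribution function. Then continuity of $\pi_t$ at zero says only that an exactly neutral message has probability zero. Suppose also that systematic tastes are $-\alpha(B-b_t)^2$ plus constants, with $\alpha>0$ and slants $b_1>b_2$. Then $S=2\alpha(b_1-b_2)B$. If $B$ has a smooth positive density on $\mathbb R$, Theorem 1 recovers the distributions of $B$ and of every $\Lambda_t$ up to one common scale. These are primitives of the kind that JL asked about.

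For an illustration, let $B\sim N(0,1)$ and $\Lambda_t\sim N(0,\sigma^2)$. Half of the population acts with or without the message. The average treatment effect is zero, and the Fréchet–Hoeffding bounds based on these marginals are $[0,1]$. The persuasion rate is $\arctan(\sigma)/\pi$, which is one quarter when $\sigma=1$. Under Assumptions A to D, unlinked data determine this number without knowledge of the normal or quadratic forms.

Three limitations deserve emphasis. First, the independence in Assumption A is substantive: among agents with the same trait, those who like an outlet must be no easier to persuade. Second, discrete instruments are not covered, and Assumption B(ii) works by analytic continuation. Third, our results concern identification only. Recovering the structure involves deconvolution, and we make no claim about precision in finite samples.

## 6. Conclusions

With rich instruments, independent additive shocks, and a single predisposition that shifts tastes smoothly and nonlinearly, separate vote and audience data determine how many people each outlet persuades and how many it repels. Competition among outlets is what makes the required nonlinearity possible. Rates of estimation, sharp bounds for unlinked data with several traits, and the smallest number of outlets for which the conclusion of Theorem 4 holds remain open.

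## Appendix. Proofs

### A.1. Proof of Lemma 1

The model defines $\mathbb P(Y=y,T=t\mid Z=z)$ for every $z\in\mathbb R^K$, and this function is continuous because $\varepsilon$ has a density. Under Assumption B(ii) it is real analytic, being a mixture of translates of probit or logit choice probabilities, which extend to bounded holomorphic functions on a complex strip. In either case, the data determine the observed functions on all of $\mathbb R^K$.

(i) The function $\mathbb P(T=0\mid Z=z)=\mathbb P(U\le z)$ gives the distribution of $U$. Let $G(v):=\max(0,v_1,\dots,v_K)$. By Assumption A,

$$
m(z):=\mathbb P(Y=1\mid Z=z)=\mathbb P\{Y(0)=1\}+\mathbb E\{r(S)\cdot\nabla G(U-z)\}. \tag{4}
$$

Sending every $z_t$ to $+\infty$ gives $\mathbb P\{Y(0)=1\}$.

Let $L:=(-1)^{K+1}\partial_1\cdots\partial_K(\partial_1+\dots+\partial_K)$. Since $\sum_t\partial_tG=1-1\{v\le0\}$ almost everywhere, $LG$ is the unit point mass at zero. Hence $\nabla\phi=\nabla G*L\phi$ for $\phi\in C_c^\infty$. Because $\int L\phi=0$,

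$$
\int m(z)L\phi(z)\,dz=\mathbb E\{r(S)\cdot\nabla\phi(U)\}.
$$

(ii) We have

$$
\mathbb P(Y=y,T=t\mid Z=z)=\mathbb P\{Y(t)=y,\ U_k-U_t\le z_k-z_t\text{ for all }k\ne t\}.
$$

The $K$ differences $U_k-U_t$, with $k\in\{0,\dots,K\}\setminus\{t\}$, are an invertible linear function of $U$. ∎

### A.2. Eliminating the Shocks

A hat denotes the Fourier transform, $\hat\mu(\xi)=\int e^{i\xi\cdot v}\mu(dv)$.

**Lemma A1.** *Let $F=\sum_jP_j\hat\mu_j$ be a finite sum, where the $P_j$ are polynomials and the $\mu_j$ are finite signed measures on $(-\infty,C]^K$. If $F$ vanishes on a nonempty open subset of $\mathbb R^K$, then $F\equiv0$.*

*Proof.* Fix all coordinates but one at real values. In the remaining coordinate, $F$ is continuous on the closed lower half-plane and holomorphic inside it. If it vanishes on a real interval, it vanishes identically by Schwarz reflection. Start from an open box and apply this to one coordinate at a time. ∎

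Let $\gamma$ be the distribution of $a(S)$, and let $\hat\rho(\xi):=\mathbb E\{r(S)e^{i\xi\cdot a(S)}\}$. By Lemma A1, $\hat\gamma\ne0$ on a dense set.

Consider two structures with the same unlinked data. Lemma 1(i) extends to $\phi(v)=e^{i\xi\cdot v}$ by truncation and dominated convergence. Therefore

$$
\hat\gamma\,\hat g=\hat{\tilde\gamma}\,\hat{\tilde g},
\qquad
(\xi\cdot\hat\rho)\,\hat g=(\xi\cdot\hat{\tilde\rho})\,\hat{\tilde g}. \tag{5}
$$

It follows that $\xi\cdot(\hat\rho\,\hat{\tilde\gamma}-\hat{\tilde\rho}\,\hat\gamma)\,\hat g=0$. Since $\hat g\ne0$ near the origin, Lemma A1 gives $\xi\cdot(\hat\rho\,\hat{\tilde\gamma}-\hat{\tilde\rho}\,\hat\gamma)\equiv0$. Fourier inversion yields (2).

### A.3. Matching the Jumps

In this subsection, both structures satisfy Assumptions A to D and generate the same unlinked data. Let $\Sigma$ be the finite set consisting of $0$, the finite endpoints of $I$, and the points separating the smooth pieces of $\pi$. Define $\tilde\Sigma$ likewise. For $x\in I$ and $d\in\Sigma$, put

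$$
\begin{aligned}
c_x(s)&:=a(s)+\tilde a(x-s)\quad\text{for } s\in I\cap(x-\tilde I),\\
N_x&:=\{s:c_x(s)=a(x)\},\\
E_d&:=\{x\in I:d\in N_x\}.
\end{aligned}
$$

Each $E_d$ is closed, and $x\in N_x$ because $\tilde a(0)=0$.

The map $(s,u)\mapsto a(s)+\tilde a(u)$ is proper on $I\times\tilde I$. Indeed, both summands are bounded above, so a bound on their sum bounds each of them. It then bounds $s=a_1(s)-a_2(s)$, and similarly $u$.

Call an interior point $x$ of $I$ *regular* if:

- (a) $x\notin\Sigma+\tilde\Sigma$;
- (b) the only $s\in N_x$ with $x-s\in\tilde\Sigma$ is $s=x$;
- (c) $c_x'(s)\ne0$ at $s=x$ and at every $s\in N_x\cap\Sigma$;
- (d) no $s\in N_x$ has $c_x'(s)=c_x''(s)=0$.

**Lemma A2.** *The points of $I$ that are not regular lie in the union of a closed nowhere dense set and a null set.*

*Proof.* By Assumption D, $a'$ is constant on no interval. So the closed set $\{a''=0\}$ is nowhere dense. Condition (a) excludes finitely many points.

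For $u\in\tilde\Sigma\setminus\{0\}$, the set of $x$ with $a(x-u)+\tilde a(u)=a(x)$ is closed. If it contained an interval, all derivatives of $a$ would agree at some $x$ and $x-u$, contrary to Assumption D. This handles (b).

Condition (c) fails only if $a'(x)=\tilde a'(0)$, or if $x\in E_d$ and $\tilde a'(x-d)=a'(d)$ for some $d\in\Sigma$. These conditions define finitely many closed sets. On an interval inside $E_d$ we have $a'(x)=\tilde a'(x-d)$. Hence $a'$ would be constant on any interval inside one of these sets, so they are nowhere dense.

It remains to consider points $x$ that satisfy (a) to (c) and $a''(x)\ne0$, but violate (d) at some $s$. Call such a pair $(s,x)$ bad. Then $s$ and $x-s$ are interior to $I$ and $\tilde I$, and

$$
a'(s)=\tilde a'(x-s),\qquad a''(s)=-\tilde a''(x-s).
$$

There are three cases.

1. If $a_t''(s)\ne0$ for some $t$, let $F(s,x)=a_t'(s)-\tilde a_t'(x-s)$.
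2. If $a_t'(s)\ne a_t'(x)$ for some $t$, let $F(s,x)=a_t(s)+\tilde a_t(x-s)-a_t(x)$.
3. Otherwise, $a''(s)=0$ and $a'(s)=a'(x)$.

In the first two cases, $\partial_xF\ne0$ at the given pair, while $F=\partial_sF=0$ at every bad pair. Near the given pair, $F=0$ defines a smooth function $x=f(s)$. Every nearby bad pair has $f'(s)=0$, so its $x$ is a critical value of $f$. By Sard's theorem and a countable covering, these values of $x$ form a null set.

In the third case, choose $t$ with $a_t''(x)\ne0$. Then $a_t'(x)$ belongs to the set of critical values of $a_t'$, which is null. Since $a_t'$ is a local diffeomorphism on $\{a_t''\ne0\}$, these values of $x$ also form a null set. ∎

We use the following form of the stationary phase theorem (Hörmander, 1990, Theorem 7.7.5). Let $b$ be smooth and compactly supported. Let $f$ be real and smooth, with exactly one critical point in the support of $b$, at which $f=0$ and $f''\ne0$. Then, for some constant $C$,

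$$
\int b(s)e^{i\lambda f(s)}ds=C\lambda^{-1/2}+O(\lambda^{-3/2})\qquad\text{as }\lambda\to\infty. \tag{6}
$$

**Lemma A3.** *Let $x$ be regular. There are vectors $\Delta_d(x)$ such that, for all $\eta\in\mathbb R^K$ outside finitely many hyperplanes,*

$$
\frac{h(x)\tilde h(0)\;\eta\cdot\iota}{\eta\cdot\{a'(x)-\tilde a'(0)\}}
=\sum_{d\in\Sigma:\ x\in E_d}\frac{\eta\cdot\Delta_d(x)}{\eta\cdot\{a'(d)-\tilde a'(x-d)\}}. \tag{7}
$$

*If $d$ is interior to $I$ and $J:=r(d+)-r(d-)$, then*

$$
\Delta_d(x)=h(d)\,\tilde h(x-d)\,\{J-(J_1-J_2)\,\tilde a'(x-d)\}.
$$

*Proof.* **Step 1: Restricting (2) to the line $s+u=x$.** Let $W(s,u):=\{r(s)-\tilde r(u)\}h(s)\tilde h(u)$, extended by zero outside $I\times\tilde I$, and let $w:=W_1-W_2$. In (2), take $\phi(v)=\chi(v_1-v_2)\Phi(v)$, with $\chi$ and $\Phi$ smooth and compactly supported. At $v=a(s)+\tilde a(u)$ we have $v_1-v_2=s+u$. Hence

$$
\iint\{\chi'(s+u)\,\Phi\, w+\chi(s+u)\,\nabla\Phi\cdot W\}\,ds\,du=0,
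$$

where $\Phi$ and $\nabla\Phi$ are evaluated at $a(s)+\tilde a(u)$. The integrand has compact support by properness.

Integrate the first term by parts in $u$, and change variables from $u$ to $x=s+u$. Since $\chi$ is arbitrary, for almost every $x$,

$$
\begin{aligned}
&\int\Big[\nabla\Phi\{c_x(s)\}\cdot V(s)-\Phi\{c_x(s)\}\,\partial_uw(s,x-s)\Big]ds\\
&\qquad=\sum_{u\in\tilde\Sigma:\ x-u\in I}\Phi\{c_x(x-u)\}\,\{w(x-u,u+)-w(x-u,u-)\}.
\end{aligned} \tag{8}
$$

Here $\partial_uw$ is the derivative on the smooth pieces, and

$$
V(s):=W(s,x-s)-w(s,x-s)\,\tilde a'(x-s).
$$

The left side of (8) is continuous in $x$ by dominated convergence. The right side is continuous outside $\Sigma+\tilde\Sigma$. So (8) holds at our regular point, for every $\Phi$.

**Step 2: Localizing.** The set $N_x$ is compact by properness. Its points are isolated by (d), so it is finite. Take $\eta$ such that, at each $s\in N_x$, we have $\eta\cdot c_x'(s)\ne0$ if $c_x'(s)\ne0$, and $\eta\cdot c_x''(s)\ne0$ otherwise. Put $f(s):=\eta\cdot\{c_x(s)-a(x)\}$.

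Surround the points of $N_x$ by disjoint intervals that contain no other critical point of $f$ and no other point of $\Sigma\cup(x-\tilde\Sigma)$. Let $\psi$ be a smooth cutoff equal to one near $a(x)$. By properness, its support can be chosen so small that $\psi\circ c_x$ has compact support in the union of these intervals. Set

$$
\Phi(v)=\psi(v)\,e^{i\lambda\eta\cdot\{v-a(x)\}}.
$$

By (b), only $u=0$ can contribute to the right side of (8). That term is zero, because $\tilde r_1-\tilde r_2$ does not jump at $0$. On the left side, the terms without a factor $\lambda$ tend to zero, by (6) near critical points and by integration by parts elsewhere. Thus

$$
i\lambda\int\psi\{c_x(s)\}\,\eta\cdot V(s)\,e^{i\lambda f(s)}ds\to0\qquad\text{as }\lambda\to\infty. \tag{9}
$$

**Step 3: Separating the orders.** If $s\in N_x$ and $c_x'(s)=0$, then $V$ is smooth near $s$ by (b) and (c). By (6), its interval contributes $C_s\lambda^{1/2}+O(\lambda^{-1/2})$ to (9), with no constant term. If instead $c_x'(s)\ne0$, integration by parts shows that its interval contributes

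$$
-\frac{\eta\cdot\{V(s+)-V(s-)\}}{\eta\cdot c_x'(s)}+o(1).
$$

The expression in (9) therefore has the form $C\lambda^{1/2}+C_0+o(1)$, which forces $C=C_0=0$.

On $N_x$, the function $V$ can jump only at $s=x$ and at points $d\in\Sigma$. By (a) and (1), its jump at $x$ is $W(x,0-)-W(x,0+)=-h(x)\tilde h(0)\iota$. Let $\Delta_d(x)$ be its jump at $d$. Then $C_0=0$ is (7). For interior $d$, the stated formula follows from (a) and the continuity of $h$ at $d$. ∎

### A.4. Proof of Theorem 1

Take two structures as in Section A.3.

**Step 1: The curves agree up to translation.** By Lemma A2, regular points are dense in $I$. At a regular point, the left side of (7) is nonzero for generic $\eta$, so the sum on the right is not empty. The closed sets $E_d$ therefore cover $I$.

Let $F_d$ be the closure of the interior of $E_d$. The boundaries of the finitely many sets $E_d$ are nowhere dense, so the sets $F_d$ also cover $I$. Differentiation and continuity give

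$$
a^{(n)}(x)=\tilde a^{(n)}(x-d)\qquad\text{for all }n\ge1\text{ and }x\in F_d.
$$

By Assumption D for $\tilde a$, the sets $F_d$ are disjoint. Since $I$ is connected, $I=F_d$ for one $d$, and every other $E_{d'}$ is nowhere dense. Thus $I-d\subset\tilde I$ and

$$
\tilde a(x-d)=a(x)-a(d)\qquad\text{for }x\in I.
$$

Exchanging the two structures gives a $\tilde d$ with $\tilde I-\tilde d\subset I$ and the analogous identity. All derivatives of $a$ then agree at $x$ and $x-d-\tilde d$, so $\tilde d=-d$. Hence $\tilde I=I-d$. Since $0$ is interior to $\tilde I$, the point $d$ is interior to $I$.

**Step 2: The densities agree.** For a dense set of regular $x$, the sum in (7) contains only the term $d$. The two denominators are opposite, because $\tilde a'(0)=a'(d)$ and $\tilde a'(x-d)=a'(x)$. Since $\eta$ is generic,

$$
h(x)\tilde h(0)\,\iota=-h(d)\,\tilde h(x-d)\,\{J-(J_1-J_2)\,a'(x)\}.
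$$

By continuity, this holds throughout the interior of $I$.

Choose $t$ such that $a_t'$ is not constant. Coordinate $t$ of the last display shows that $h(x)/\tilde h(x-d)$ is an affine function of $a_t'(x)$. Exchanging the structures shows that its reciprocal is one too. Two affine functions whose product equals one on an interval are both constant. Both densities integrate to one, so $\tilde h(x-d)=h(x)$.

By Lemma 1(i), $\mathbb P(S<0)=\mathbb P(\tilde S<0)=\mathbb P(S<d)$. Since $h$ is positive in the interior of $I$, we have $d=0$. Thus $(\tilde I,\tilde h,\tilde a)=(I,h,a)$.

**Step 3: The shocks and responses agree.** Now $\tilde\gamma=\gamma$, and $\hat\gamma\ne0$ on a dense set. The first equation in (5) gives $\tilde g=g$. Put $q:=(r-\tilde r)h$. The second equation in (5) and Lemma A1 give

$$
\int\xi\cdot q(s)\,e^{i\xi\cdot a(s)}ds=0\qquad\text{for all }\xi. \tag{10}
$$

Taking $\xi=(\tau,-\tau,0,\dots,0)$ shows that $q_1=q_2$ almost everywhere.

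By Fourier inversion, (10) also gives $\int\nabla\phi\{a(s)\}\cdot q(s)\,ds=0$ for $\phi\in C_c^\infty$. For $\chi\in C_c^\infty(\mathbb R)$, take $\phi(v)=\chi(v_1-v_2)v_t$, multiplied by a cutoff that equals one near the compact set $a(I\cap\operatorname{supp}\chi)$. Since $q_1=q_2$, we obtain $\int\chi q_t=0$. Hence $q=0$ and $\tilde\pi=\pi$ almost everywhere.

The formulas for $\theta_t(A)$ and $\beta_t(A)$, and the distribution of $(Y,T)$ given $Z$, now follow from Assumption A. ∎

### A.5. Proof of Corollary 1

Theorem 1 identifies $h$, $a$, and $g$. Apply the proof of Lemma 1(i) to $1\{Y=y\}$ for each $y$. It identifies $\mathbb P\{Y(0)=y\}$, and therefore the thresholds of the nondecreasing function that maps $S$ to $Y(0)$.

Step 3 of Section A.4 uses only that $r$ is bounded and measurable. It therefore identifies $\mathbb P\{Y(t)=y\mid S=s\}-\mathbb P\{Y(0)=y\mid S=s\}$. Together with Assumption A, these objects determine the distribution of $(U,Y(0),Y(t))$. ∎

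### A.6. Proof of Theorem 2

Both structures have $a(s)=sv$, where $v=(1,0,\dots,0)$.

**The first structure.** Let $h$ be a smooth even density on $\mathbb R$, positive exactly on $(-1,1)$ and constant on $[-\frac12,\frac12]$. Let $\pi_t\equiv\frac12$, so that $\theta_t=\frac12$. Then $r_th=\rho$, where now $\rho(s):=-\frac12\operatorname{sgn}(s)h(s)$.

**The second structure.** Let $k$ be a smooth even density, positive exactly on $(-M,M)$ and strictly decreasing on $[0,M]$, with $M>2$ and $k(0)<\delta$. Let $b$ be a smooth even density supported on $[-\tau,\tau]$, where $\tau<1/8$ will be taken small. With $\delta_0$ the unit point mass at zero, set

$$
\lambda:=\frac{(k*h)(0)}{h(0)},\qquad
\kappa:=k+\lambda(\delta_0-b),\qquad
\tilde h:=\kappa*h,\qquad
\tilde\rho:=\kappa*\rho .
$$

Define $\tilde\pi_t(s):=1\{s\ge0\}+\tilde\rho(s)/\tilde h(s)$ for $0<|s|<M+1$, and extend it by continuity.

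We check Assumption C. The function $\tilde h$ is smooth and even, and it integrates to one. The function $\tilde\rho$ is odd and smooth on each side of zero. For $0<s<M+1$,

$$
(k*\rho)(s)=\tfrac12\int_0^1h(u)\{k(s+u)-k(s-u)\}\,du\ \in\ \big[-\tfrac12(k*h)(s),\,0\big). \tag{11}
$$

Consider three ranges of $s$.

- On $[2,M+1)$, we have $\tilde h=k*h$ and $\tilde\rho=k*\rho$. Their ratio equals $-\frac12$ for $s>M$.
- On $[\frac14,2]$, the pair $(\tilde h,\tilde\rho)$ converges uniformly to $(k*h,k*\rho)$ as $\tau\to0$.
- On $(0,\frac14]$, we have $\tilde h=k*h$ and $\tilde\rho(s)=(k*\rho)(s)-(k*h)(0)\int_s^\infty b$. The last integral is at most $\frac12$ and vanishes for $s\ge\tau$, while $(k*\rho)(0)=0$.

For small $\tau$, it follows that $\tilde h>0$ and $-1\le\tilde\rho/\tilde h\le0$ on $(0,M+1)$. Also, $\tilde\rho/\tilde h\to-\frac12$ as $s\downarrow0$. By symmetry, $\tilde\pi_t$ takes values in $[0,1]$, is piecewise smooth on $\tilde I=[-M-1,M+1]$, and is continuous at zero.

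**The shocks.** Let $\tilde g$ be a product of standard logistic densities, so that $e^{-|s|}\le\tilde g(u-sv)/\tilde g(u)\le e^{|s|}$ for all $u\in\mathbb R^K$. Define $g(u):=\int\tilde g(u-sv)\,\kappa(ds)$. Then $\int g=1$, and for small $\tau$,

$$
g\ge\{e^{-M}-\lambda(e^\tau-1)\}\,\tilde g>0 .
$$

By associativity of convolution, the two structures give the same distribution of $U$ and the same measures $A\mapsto\mathbb E[r_t(S)1\{U\in A\}]$. Both have $\mathbb P\{Y(0)=1\}=\frac12$. By (4), their unlinked data agree at every $z$. Adding the same independent normal vector to both shocks preserves these equalities and covers Assumption B(ii).

**The persuasion rates.** The integral formula in (11) and $\|k'\|_1=2k(0)$ give $\|k*\rho\|_1\le k(0)$. Hence, for small $\tau$,

$$
\tilde\theta_t=\|\tilde\rho\|_1\le k(0)+\lambda\|\rho-b*\rho\|_1<\delta. \qquad ∎
$$

### A.7. Proof of Theorem 3

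Let $\psi\ge0$ be smooth and supported in a small ball around $s^*$, with $\psi(s^*)>0$. Keep $h$, $a$, and $g$ fixed, and set

$$
\tilde\pi:=\pi+\tau\,\frac{\partial_2\psi\,\partial_1a-\partial_1\psi\,\partial_2a}{h}
$$

on that ball, with $\tilde\pi=\pi$ elsewhere. For small $|\tau|$, this is a vector of probabilities. Audience shares do not change.

Fix $z$, and let $f(s):=\mathbb E[G\{a(s)+\varepsilon-z\}-G(\varepsilon)]$. This function is continuously differentiable because $\varepsilon$ has a density. By (4) and the chain rule, the vote share changes by

$$
\tau\int(\partial_2\psi\,\partial_1f-\partial_1\psi\,\partial_2f)\,ds,
$$

which is zero by integration by parts.

On the other hand, $\mathbb P\{Y(0)=0,Y(t)=1\}$ changes by

$$
\tau\int_{s_1<0}(\partial_2\psi\,\partial_1a_t-\partial_1\psi\,\partial_2a_t)\,ds
=\tau\int_{s_1=0}a_t\,\partial_2\psi
=-\tau\int_{s_1=0}\psi\,\partial_2a_t .
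$$

This is nonzero for $\tau\ne0$ when the ball is small. Since $\mathbb P\{Y(0)=0\}$ is unchanged, $\theta_t$ changes. ∎

### A.8. Proof of Theorem 4

Let a second structure satisfy Assumptions A, B, and E and generate the same linked data. Let $\Omega_y$ be the set of traits at which $Y(0)=y$, and define $\gamma_y(A):=\mathbb P\{a(S)\in A,\ Y(0)=y\}$. Let $\mathcal T(s)$ and $\tilde{\mathcal T}(u)$ be the column spaces of $Da(s)$ and $D\tilde a(u)$.

**Step 1: A coupling.** By Lemma 1(ii), $\gamma_y*g=\tilde\gamma_y*\tilde g$ for $y=0,1$. Eliminating the shocks as in Section A.2 gives $\gamma_0*\tilde\gamma_1=\gamma_1*\tilde\gamma_0$.

Let $S^y$ and $\tilde S^y$ have the distributions of the two traits given $Y(0)=y$. By conditioning on the common sum, we can place them on one probability space so that $S^0$ is independent of $\tilde S^1$, $S^1$ is independent of $\tilde S^0$, and

$$
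a(S^0)+\tilde a(\tilde S^1)=a(S^1)+\tilde a(\tilde S^0)\quad\text{almost surely}. \tag{12}
$$

**Step 2: Tangent spaces.** By (3), the $p$-dimensional space $\tilde{\mathcal T}(u)$ meets $\mathcal T(s)$ nontrivially for at most $p$ values of $s$. Hence the map $(s,u)\mapsto a(s)+\tilde a(u)$ is almost surely an immersion at both pairs in (12). Cover the set where it is an immersion by countably many open sets on which it is an embedding. Their images are $C^1$ manifolds of dimension $2p$.

Near a common point at which two such manifolds have different tangent spaces, their intersection lies in a hypersurface of each. Such points therefore form a null set in each manifold. Both pairs in (12) have densities, so almost surely

$$
\mathcal T(S^0)\oplus\tilde{\mathcal T}(\tilde S^1)=\mathcal T(S^1)\oplus\tilde{\mathcal T}(\tilde S^0).
$$

Since $S^0\ne S^1$, condition (3) shows that this common space equals $\mathcal T(S^0)\oplus\mathcal T(S^1)$.

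**Step 3: Matching the summands.** For almost every $u$, the distribution of $(S^0,S^1)$ given $\tilde S^1=u$ is carried by

$$
\mathcal P_u:=\{(s,s')\in\Omega_0\times\Omega_1:\ \tilde{\mathcal T}(u)\subset\mathcal T(s)\oplus\mathcal T(s')\}.
$$

Its first marginal has no atoms. So $\mathcal P_u$ contains pairs $(s,s')$ and $(\bar s,\bar s')$ with $s\ne\bar s$. If $s'\ne\bar s'$, the four points are distinct, and (3) gives $\tilde{\mathcal T}(u)=\{0\}$, which is false. Thus $s'=\bar s'$, and (3) gives $\tilde{\mathcal T}(u)=\mathcal T(s')$. By (3) again, every pair in $\mathcal P_u$ has this second coordinate.

Therefore $S^1$ is almost surely a function of $\tilde S^1$. In the same way, $S^0$ is a function of $\tilde S^0$. By (12), we may define

$$
R:=\tilde a(\tilde S^1)-a(S^1)=\tilde a(\tilde S^0)-a(S^0).
$$

The first expression shows that $R$ is independent of $S^0$, and the second that it is independent of $S^1$. If $\kappa$ is the distribution of $R$, then $\tilde\gamma_y=\gamma_y*\kappa$ for $y=0,1$. Since $\hat\gamma\ne0$ on a dense set, it follows that $g=\kappa*\tilde g$.

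**Step 4: The responses.** Fix $t$, and let $\nu_y(A):=\mathbb P\{a(S)\in A,\ Y(0)=y,\ Y(t)=1\}$. By Lemma 1(ii),

$$
(\tilde\nu_0+\tilde\nu_1)*\tilde g=(\nu_0+\nu_1)*\kappa*\tilde g .
$$

Both $\tilde\nu_y$ and $\nu_y*\kappa$ are bounded by $\tilde\gamma_y$, so Lemma A1 allows us to cancel $\tilde g$. The measures $\tilde\gamma_0$ and $\tilde\gamma_1$ are mutually singular because $\tilde a$ is injective. Hence $\tilde\nu_y=\nu_y*\kappa$ for each $y$, and so $\tilde\nu_y*\tilde g=\nu_y*g$.

The last measure is $A\mapsto\mathbb P\{U\in A,\ Y(0)=y,\ Y(t)=1\}$. Together with $\gamma_y*g$, it determines the distribution of $(U,Y(0),Y(t))$. ∎
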